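# Generalized Anderson–Darling statistics on symmetric cones and a classification of the polynomially solvable cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hwang and Kuriki found the Karhunen–Loève expansion of the Anderson–Darling process of an $m$-fold integrated empirical measure on $[0,1]$, with eigenvalues $1/(k(k+1)\cdots(k+2m-1))$. We extend their theorem to the unit interval of every irreducible symmetric cone, for example to matrices $0<X<I$ in the Loewner order, and to all beta null distributions. A second family of statistics allows every real order of integration above a sharp threshold and is consistent against all alternatives. In both families the eigenvalues are explicit products of gamma ratios, with explicit multiplicities. We also prove a converse. Among all proper convex cones, positive continuous convolution kernels and weights, the kernels of the second family and their tensor products are the only ones with a degree-preserving polynomial singular system.

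## 1. Introduction

### 1.1. Scope and summary

The limit law of a quadratic goodness-of-fit statistic is determined by the spectrum of a covariance operator, and this spectrum can seldom be written down. In several dimensions the familiar solvable cases are products of one-dimensional ones. We construct solvable cases that are not products, and we determine the ordered spaces on which the construction is possible.

**The generalized Anderson–Darling statistics.** Let $F_N$ be the empirical distribution of $N$ independent uniform variables on $[0,1]$. Let $\tau_m(\cdot\,;x)$ be the function $(x-\cdot)_+^{m-1}/(m-1)!$ minus its $L^2$ projection on the polynomials of degree less than $m$. Hwang and Kuriki (2024) introduced
$$
A_N^{[m]}=N\int_0^1\Big(\int_0^1\tau_m(t;x)\,dF_N(t)\Big)^2\frac{dx}{(x(1-x))^m}.
$$
The case $m=1$ is the statistic of Anderson and Darling (1952).

**Their Karhunen–Loève expansions.** Theorem 2.3 of Hwang and Kuriki gives the Karhunen–Loève (KL) expansion of the limiting weighted process. The eigenfunctions are associated Legendre functions, and the limit law of the statistic is
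$$
\sum_{k\ge1}\frac{\xi_k^2}{(k)_{2m}},\qquad (a)_l=a(a+1)\cdots(a+l-1),\tag{1.1}
$$
with independent standard normal $\xi_k$. The expansion converges locally uniformly for $m=1$ and uniformly on $[0,1]$ for $m\ge2$.

**Contributions of this paper.** We replace $[0,1]$ by the order interval $D=\{0<x<e\}$ of an irreducible symmetric cone of dimension $n$, rank $r$ and Peirce constant $d$. For real symmetric or complex Hermitian $r\times r$ matrices, $d$ is $1$ or $2$ respectively, and $D=\{0<X<I\}$. Put $\rho=n/r$. For integers $\mathbf k=(k_1\ge\dots\ge k_r\ge0)$ let
$$
\ell_j=k_j+1+\tfrac d2(r-j),\qquad 
\gamma_{\mathbf k}(\alpha;s)=\prod_{j=1}^r\frac{\Gamma(\ell_j+\alpha+s)}{\Gamma(\ell_j+\alpha)}.\tag{1.2}
$$
Our main result, Theorem 2.2, gives the KL expansions summarized in Table 1.1. Here $\alpha,\beta>-1$ are arbitrary.

*Table 1.1. The known family and the two families of this paper.*

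| | Hwang–Kuriki | Projected | Reweighted |
|---|---|---|---|
| Sample space | $[0,1]$ | $D$ | $D$ |
| Null law | uniform | beta, exponents $(\alpha,\beta)$ | beta, exponents $(\alpha,\beta+s)$ |
| Order | integer $m\ge1$ | integer $m>\rho-\frac12$ | real $s>\rho-\frac12$ |
| Reciprocal eigenvalue | $(k)_{2m}$ | $\gamma_{\mathbf k}(0;m)\gamma_{\mathbf k}(\alpha+\beta+m;m)$ | $\gamma_{\mathbf k}(\alpha;s)\gamma_{\mathbf k}(\beta;s)$ |
| Multiplicity | $1$ | $d_{\mathbf k}$ in (2.1) | $d_{\mathbf k}$ in (2.1) |

The theorem of Hwang and Kuriki is the projected case with $r=1$ and $\alpha=\beta=0$. We also prove the following.

- The threshold $\rho-\frac12$ is sharp. In a subfamily containing their processes, the expansions converge uniformly up to the boundary exactly when the order exceeds $\rho$.
- The reweighted tests are consistent against every alternative (Theorem 2.3). In contrast, $A_N^{[m]}$ with $m\ge2$ stays bounded under some alternatives.
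- Symmetric cones, determinant powers and beta weights are forced by the existence of a degree-preserving polynomial singular system (Theorem 3.1).

When $\rho$ is an integer, the order $m=\rho$ gives a direct analogue of the classical statistic under the uniform null. The integrated measure is then proportional to the empirical distribution function in the cone order, and the weight is proportional to the reciprocal variance of its projected version. For $2\times2$ complex Hermitian matrices, (1.1) is replaced by
$$
\sum_{i>j\ge1}\frac{\chi^2_{(i-j)^2}}{(i)_4\,(j)_4},\tag{1.3}
$$
with independent chi-square variables.

**Organization of the paper.** Section 1.2 discusses earlier work. Section 2 defines the statistics and derives their covariance kernels, expansions and limit laws. Section 3 proves the classification. A continuity estimate is proved in the Appendix.

### 1.2. A brief review of related literature

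**Statistics with explicit KL expansions.** Deheuvels (1981, 2005) obtained expansions of product type on the cube. Pycke (2003) gave multivariate extensions of the Anderson–Darling process with Legendre eigenfunctions. Pycke (2021) treated weighted, time-changed Brownian bridges with Jacobi, Laguerre and Hermite eigenfunctions. Hwang and Kuriki (2024, Section 1.2) survey further cases, and we take the language of template functions from them.

**Fractional integrals and Jacobi polynomials.** For $r=1$ the singular system of our reweighted kernel is not new. It follows from Bateman's integral for Jacobi polynomials; see Askey and Fitch (1969), Gorenflo and Vu Kim Tuan (1995), and Zayernouri and Karniadakis (2013). Dyda, Kuznetsov and Kwaśnicki (2017, Theorem 3) diagonalized a different multivariate operator, the weighted fractional Laplacian on a Euclidean ball. The use of degree-preserving conditional expectations to find singular systems is standard; see Buja (1990) and Diaconis, Khare and Saloff-Coste (2008).

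**Symmetric cones.** Our integrals are those of Gårding and Gindikin, for which we follow Faraut and Korányi (1994), cited as FK. The invariant members of our polynomial spaces are Jacobi polynomials of matrix argument (James and Constantine, 1974). A KL expansion also needs the non-invariant members. The factorization that begins the proof of Lemma 2.3 is known from Ben Saïd, Clerc and Koufany (2020), and related Rodrigues formulas appear in Clerc (2021).

Casalis (1991) proved that homogeneous quadratic variance functions come from Jordan algebras. Letac and Wesołowski (2011) deduced a characterization of Wishart laws from scalar linear regression and diagonalizable quadratic regression. Section 3 uses these ideas. Our setting is a bounded interval with unknown weights, and neither restriction on the regressions is assumed.

## 2. The generalized Anderson–Darling statistics on a symmetric cone

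### 2.1. Jacobi polynomials and the Riesz kernels

**Notation and quoted facts.** Let $V$ be a simple Euclidean Jordan algebra with unit $e$, determinant $\Delta$, open cone $\Omega$, quadratic representation $P$ and inner product $\operatorname{tr}(xy)$. For matrices, $\Delta=\det$ and $P(x)y=xyx$. We have $\rho=1+(r-1)d/2$.

Write $t<x$ when $x-t\in\Omega$. The function $\Delta$ is increasing on $\Omega$ in this order. Put
$$
\Delta_+^\alpha=\Delta^\alpha 1_\Omega,\qquad w_{\alpha,\beta}(x)=\Delta(x)^\alpha\Delta(e-x)^\beta1_D(x),\qquad w=w_{1,1},\qquad \Box=\Delta(\partial).
$$
Let $\Gamma_\Omega(\mathbf a)=(2\pi)^{(n-r)/2}\prod_j\Gamma(a_j-\frac d2(j-1))$, where scalars are read as constant vectors. Let $(a)_{\mathbf k}=\Gamma_\Omega(\mathbf k+a)/\Gamma_\Omega(a)$, which is a polynomial in $a$. We use three standard facts.

**(F1)** (FK, Chapter XI; Upmeier, 1983.) Let $G$ be the identity component of the linear automorphism group of $\Omega$. The polynomials on $V$ form a direct sum of inequivalent irreducible $G$-modules $\mathcal P_{\mathbf k}$. The elements of $\mathcal P_{\mathbf k}$ are homogeneous of degree $|\mathbf k|=\sum k_j$, and $\Delta\mathcal P_{\mathbf k}=\mathcal P_{\mathbf k+1}$. The dimension is
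$$
d_{\mathbf k}=\prod_{i<j}\frac{k_i-k_j+\frac d2(j-i)}{\frac d2(j-i)}\cdot
\frac{(\frac d2(j-i+1))_{k_i-k_j}}{(\frac d2(j-i-1)+1)_{k_i-k_j}}.\tag{2.1}
$$

**(F2)** (FK, Theorem VII.1.1 and Lemma XI.2.3.) The function $\Delta_+^\alpha$ is integrable near $0$ if and only if $\alpha>-1$. In that case, for $p\in\mathcal P_{\mathbf k}$ and $y\in\Omega$,
$$
\int_\Omega e^{-\operatorname{tr}(xy)}p(x)\Delta(x)^\alpha dx=\Gamma_\Omega(\mathbf k+\rho+\alpha)\,\Delta(y)^{-\rho-\alpha}p(y^{-1}).
$$

**(F3)** (FK, Proposition XII.1.3.) There are $\Phi_{\mathbf k}\in\mathcal P_{\mathbf k}$, positive on $\Omega$, such that $\Delta(e-x)^{-a}=\sum_{\mathbf k}(a)_{\mathbf k}\Phi_{\mathbf k}(x)$ for all $a$ and all $x\in D$.

For $s>\rho-1$, the Riesz kernel $g_s=\Delta_+^{s-\rho}/\Gamma_\Omega(s)$ plays the role of $x_+^{s-1}/\Gamma(s)$.

**Lemma 2.1.** *Let $\alpha>-1$, $s>\rho-1$, $p\in\mathcal P_{\mathbf k}$, and let $m\ge1$ be an integer. Then*
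$$
g_s*(p\Delta_+^\alpha)=\frac{p\,\Delta_+^{\alpha+s}}{\gamma_{\mathbf k}(\alpha;s)},\qquad
\Box^m(p\Delta_+^{\alpha+m})=\gamma_{\mathbf k}(\alpha;m)\,p\Delta_+^\alpha .\tag{2.2}
$$
*Also $\Box^mg_m=\delta_0$ if $m>\rho-1$. For every complex $a$ and every $x\in\Omega$,*
$$
p(\partial)\Delta(x)^{-a}=(-1)^{|\mathbf k|}(a)_{\mathbf k}\,\Delta(x)^{-a}p(x^{-1}).\tag{2.3}
$$

*Proof.* These are classical consequences of (F2). Comparing Laplace transforms gives (2.2) and $\Box^mg_m=\delta_0$. The substitution $t=P(x^{1/2})u$, $u\in D$, shows that the convolution is continuous in $x\in\Omega$, so (2.2) holds at every point of $\Omega$.

Differentiating the case $p=1$ of (F2) gives (2.3) for $a>\rho-1$. After division by $\Delta^{-a}$, both sides are polynomials in $a$. ∎

**Jacobi polynomials.** For $\alpha,\beta>-1$ the weight $w_{\alpha,\beta}$ is integrable, by (2.2) evaluated at $e$. Denote the inner product of $L^2(w_{\alpha,\beta})$ by $\langle\cdot,\cdot\rangle_{\alpha,\beta}$.

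**Definition 2.1.** For $p\in\mathcal P_{\mathbf k}$, let $J^{\alpha,\beta}p$ be $p$ minus its projection in $L^2(w_{\alpha,\beta})$ on the polynomials of degree less than $|\mathbf k|$. Put $\mathcal J_{\mathbf k}^{\alpha,\beta}=J^{\alpha,\beta}\mathcal P_{\mathbf k}$, a space of dimension $d_{\mathbf k}$.

The moments needed for this Gram–Schmidt step are all given by (2.2). For $s>\rho-1$ define
$$
Tp=\Delta^{-\alpha-s}\,g_s*(p\Delta_+^\alpha),\qquad
T'q(t)=\Delta(e-t)^{-\beta-s}\int_Dg_s(x-t)\,q(x)\,\Delta(e-x)^\beta dx .
$$

**Lemma 2.2.** *For $\alpha,\beta>-1$ and $p\in\mathcal P_{\mathbf k}$,*
$$
TJ^{\alpha,\beta+s}p=\frac{J^{\alpha+s,\beta}p}{\gamma_{\mathbf k}(\alpha;s)},\qquad
T'J^{\alpha+s,\beta}p=\frac{J^{\alpha,\beta+s}p}{\gamma_{\mathbf k}(\beta;s)}.\tag{2.4}
$$
*Moreover, $L^2(w_{\alpha,\beta})$ is the orthogonal sum of the spaces $\mathcal J^{\alpha,\beta}_{\mathbf k}$.*

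*Proof.* By (2.2), $T$ divides $p$ by $\gamma_{\mathbf k}(\alpha;s)$, and $T'$ divides $p(e-\cdot)$ by $\gamma_{\mathbf k}(\beta;s)$. So neither operator raises degrees, and each acts by the stated scalar on leading parts in $\mathcal P_{\mathbf k}$. For all polynomials $u,q$, Fubini's theorem gives
$$
\langle Tu,q\rangle_{\alpha+s,\beta}=\langle u,T'q\rangle_{\alpha,\beta+s}.
$$
Hence each operator preserves orthogonality to lower degrees. This proves (2.4).

The operator $T'T$ is symmetric and acts on $\mathcal J_{\mathbf k}^{\alpha,\beta+s}$ by the scalar $1/(\gamma_{\mathbf k}(\alpha;s)\gamma_{\mathbf k}(\beta;s))$. Fix an integer $s>\rho-1$. The monic polynomial $\gamma_{\mathbf k}(\alpha;s)=\prod_j(\ell_j+\alpha)_s$ determines $\mathbf k$: its largest root is $-\ell_r$, and one can divide by $(\ell_r+\alpha)_s$ and repeat.

Thus, for $\mathbf k\ne\mathbf k'$, the two eigenvalues differ on a nonempty open set of parameters, and the two spaces are orthogonal there. For $p\in\mathcal P_{\mathbf k}$ and $p'\in\mathcal P_{\mathbf k'}$, the function $\langle J^{a,b}p,J^{a,b}p'\rangle_{a,b}$ is real analytic on $(-1,\infty)^2$, because the moments are analytic and the Gram determinants are positive. It therefore vanishes identically. Finally, the spaces span the polynomials, which are dense because $D$ is bounded. ∎

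**A Rodrigues formula.** Let $\mathcal N_m$ be the closure in $L^2(w_{\alpha,\beta})$ of the space of polynomials annihilated by $\Box^m$. For $r=1$ it consists of the polynomials of degree less than $m$.

**Lemma 2.3.** *Let $\alpha,\beta>-1$ and $m\ge1$. For each polynomial $q$ there is a polynomial $Rq$ such that*
$$
\Box^m(q\,w_{\alpha+m,\beta+m})=(Rq)\,w_{\alpha,\beta}\tag{2.5}
$$
*as distributions on all of $V$. Put $\lambda_{\mathbf k}=\gamma_{\mathbf k}(0;m)\gamma_{\mathbf k}(\alpha+\beta+m;m)$. Then $\lambda_{\mathbf k}^{-1/2}R$ is an isometry of $\mathcal J_{\mathbf k}^{\alpha+m,\beta+m}$ onto $\mathcal J_{\mathbf k+m}^{\alpha,\beta}$, and the orthogonal sum of the latter spaces is $\mathcal N_m^\perp$.*

*Proof.* We first show that $\Box$, although of order $r$, lowers each exponent by only one. Let $\mathcal U$ be the span of the translates of $\Delta$. It is $G$-invariant, so by (F1) it is a sum of spaces $\mathcal P_{\mathbf k}$. For $x,y\in\Omega$,
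$$
\Delta(x)\Delta(x^{-1}+y)=\Delta(e+P(y^{1/2})x).
$$
Translates by $y\in\Omega$ already span $\mathcal U$, so $\Delta(x)h(x^{-1})$ is a polynomial for every $h\in\mathcal U$. By (2.3), $h(\partial)\Delta^a$ is then $\Delta^{a-1}$ times a polynomial in $(x,a)$.

The polynomial $\Delta(\xi+\eta+\zeta)$ lies in $\mathcal U$ in each variable separately, and hence in $\mathcal U^{\otimes3}$. Leibniz's rule therefore gives, inside $D$,
$$
\Box(q\,w_{a,b})=(R_{a,b}q)\,w_{a-1,b-1},\tag{2.6}
$$
where $R_{a,b}q$ is a polynomial in $(x,a,b)$.

For real $a,b>r$ the function $qw_{a,b}$ is $C^r$ on $V$, so (2.6) holds in distributions. Paired with a test function, both sides are holomorphic in $\operatorname{Re}a,\operatorname{Re}b>0$. Thus (2.6) holds in distributions for all $a,b>0$, and iteration gives (2.5).

Now let $q$ have leading part $q_0\in\mathcal P_{\mathbf k}$. For positive integers $a,b$, (2.6) is a polynomial identity on $D$. Comparing highest terms and using (2.2), we find
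$$
R_{a,b}q=(-1)^r\gamma_{\mathbf k}(a+b-1;1)\,\Delta q_0+\text{lower terms}.
$$
This extends to all $a,b$ by polynomial dependence. Applying it $m$ times gives
$$
Rq=(-1)^{rm}\gamma_{\mathbf k}(\alpha+\beta+m;m)\,\Delta^mq_0+\text{lower terms}.
$$
By (2.2), $(-1)^{rm}\Box^mRq$ therefore has leading part $\lambda_{\mathbf k}q_0$.

The distributions in (2.5) have compact support, so for every polynomial $u$,
$$
\langle Rq,u\rangle_{\alpha,\beta}=(-1)^{rm}\langle q,\Box^mu\rangle_{\alpha+m,\beta+m}.\tag{2.7}
$$
Let $q\in\mathcal J_{\mathbf k}^{\alpha+m,\beta+m}$. Then (2.7) vanishes for $\deg u<|\mathbf k|+rm$, so $Rq\in\mathcal J^{\alpha,\beta}_{\mathbf k+m}$. The choice $u=Rq$ gives $\|Rq\|^2=\lambda_{\mathbf k}\|q\|^2$. The map is onto because $d_{\mathbf k+m}=d_{\mathbf k}$.

By (2.7), a polynomial is orthogonal to the range of $R$ exactly when $\Box^m$ annihilates it. Lemma 2.2 now shows that $\mathcal N_m$ is the orthogonal sum of the $\mathcal J_{\mathbf k}^{\alpha,\beta}$ with $k_r<m$. ∎

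### 2.2. The template functions and the statistics

From now on $\alpha,\beta>-1$ and $s>\rho-\frac12$. By (F2) and (2.2), the condition on $s$ is necessary and sufficient for $\Delta_+^{s-\rho}(x-\cdot)$, $x\in D$, to be square integrable under a beta weight. It therefore cannot be relaxed.

We define a template $\tau$, weights $\varphi,\omega_1,\omega_2$ and numbers $\lambda_{\mathbf k}$ in two ways.

**Projected family.** Here $s=m$ is an integer, and $\Pi$ is the orthogonal projection of $L^2(w_{\alpha,\beta})$ on $\mathcal N_m$. Put
$$
\tau(\cdot\,;x)=(I-\Pi)\,g_m(x-\cdot),\qquad \varphi=w_{-\alpha-m,-\beta-m},
$$
$$
\omega_1=w_{\alpha,\beta},\qquad\omega_2=w_{\alpha+m,\beta+m},\qquad\lambda_{\mathbf k}=\gamma_{\mathbf k}(0;m)\gamma_{\mathbf k}(\alpha+\beta+m;m).
$$

**Reweighted family.** Here $s$ is real. Put
$$
\tau(t;x)=g_s(x-t)\,\Delta(e-t)^{-\beta-s},\qquad\varphi=w_{-\alpha-s,\beta},
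$$
$$
\omega_1=w_{\alpha,\beta+s},\qquad\omega_2=w_{\alpha+s,\beta},\qquad\lambda_{\mathbf k}=\gamma_{\mathbf k}(\alpha;s)\gamma_{\mathbf k}(\beta;s).
$$

In both cases the null law $F_0$ has density $\omega_1/c$, where $c=\int_D\omega_1$. For an i.i.d. sample $X_1,\dots,X_N$ in $D$ with empirical measure $F_N$, define
$$
B_N(x)=\sqrt{cN}\int_D\tau(t;x)\,d(F_N-F_0)(t),\qquad A_N=\int_DB_N(x)^2\varphi(x)\,dx.\tag{2.8}
$$
The projected statistic with $V=\mathbb R$ and $\alpha=\beta=0$ is exactly $A_N^{[m]}$.

We call two cases *balanced*: the projected family with $\alpha=\beta=0$, and the reweighted family with $\beta=\alpha+s$. In both, $\omega_2=w^{\alpha+s}$.

### 2.3. The Gaussian fields and their covariance kernels

Let $W$ be white noise on $D$, and put
$$
H(x,t)=\sqrt{\varphi(x)}\,\tau(t;x)\sqrt{\omega_1(t)},\qquad Z(x)=\int_DH(x,t)\,dW(t),\qquad K(x,y)=\mathbb E\,Z(x)Z(y).
$$
Let $\delta(x)$ be the smallest of the eigenvalues of $x$ and $e-x$. This function is 1-Lipschitz and satisfies $w\le\delta$ on $D$.

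**Lemma 2.4.** *There are $C,M,\eta>0$ such that, for $x\in D$ and $|x-y|\le\delta(x)/4$,*
$$
\|H(x,\cdot)-H(y,\cdot)\|_{L^2(D)}\le C\,\delta(x)^{-M}|x-y|^\eta .
$$

The proof is in the Appendix. The lemma allows us to take $H$ jointly measurable and, by Kolmogorov's criterion, to take $Z$ continuous on $D$.

Let $q_{\mathbf k,i}$, $1\le i\le d_{\mathbf k}$, be an orthonormal basis of the space $\mathcal J_{\mathbf k}$ for the weight $\omega_2$. Then the functions $f_{\mathbf k,i}=q_{\mathbf k,i}\sqrt{\omega_2}$ form an orthonormal basis of $L^2(D)$. Define
$$
p_{\mathbf k,i}=\lambda_{\mathbf k}^{-1/2}Rq_{\mathbf k,i}\quad\text{(projected)},\qquad
p_{\mathbf k,i}=\lambda_{\mathbf k}^{1/2}T'q_{\mathbf k,i}\quad\text{(reweighted)}.
$$

**Lemma 2.5.** *The polynomials $p_{\mathbf k,i}$ are orthonormal in $L^2(\omega_1)$. For every $x\in D$,*
$$
H(x,\cdot)=\sum_{\mathbf k,i}\lambda_{\mathbf k}^{-1/2}f_{\mathbf k,i}(x)\;p_{\mathbf k,i}\sqrt{\omega_1}\quad\text{in }L^2(D).\tag{2.9}
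$$
*Moreover $\sum_{\mathbf k}d_{\mathbf k}/\lambda_{\mathbf k}<\infty$, so (2.9) also holds in $L^2(D\times D)$.*

*Proof.* We drop the indices on $p,q,f$. In the reweighted family, Lemma 2.2 shows that the $p$ form an orthonormal basis, and
$$
\int_D H(x,t)\,p(t)\sqrt{\omega_1(t)}\,dt=\sqrt{\omega_2(x)}\,Tp(x)=\lambda_{\mathbf k}^{-1/2}f(x).
$$

In the projected family, Lemma 2.3 shows that the $p$ form an orthonormal basis of $\mathcal N_m^\perp$, which contains $\tau(\cdot\,;x)$. The same integral now equals
$$
\sqrt\varphi\;g_m*(p\,\omega_1)=\lambda_{\mathbf k}^{-1/2}\sqrt\varphi\;g_m*\Box^m(q\,\omega_2)=\lambda_{\mathbf k}^{-1/2}f,
$$
because $\Box^mg_m=\delta_0$. This holds almost everywhere, and then everywhere in $D$ by Lemma 2.4.

By Stirling's formula, $\lambda_{\mathbf k}\asymp\prod_j(1+k_j)^{2s}$ and $d_{\mathbf k}\asymp\prod_{i<j}(1+k_i-k_j)^d$. Hence
$$
d_{\mathbf k}/\lambda_{\mathbf k}\le C\prod_j(1+k_j)^{d(r-j)-2s}.
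$$
Every exponent is less than $-1$, since $2s>2\rho-1=d(r-1)+1$. ∎

**Theorem 2.1.** *In both balanced cases,*
$$
K(x,y)=\Big(\frac{\Delta(e-x)\Delta(e-y)}{\Delta(x)\Delta(y)}\Big)^{(\alpha+s)/2}\int_Dg_s(x-t)\,g_s(y-t)\,w_{\alpha,-\alpha-2s}(t)\,dt,\tag{2.10}
$$
*and*
$$
K(x,x)=\kappa\,w(x)^{s-\rho},\qquad\kappa=\frac{\Gamma_\Omega(2s-\rho)\,\Gamma_\Omega(\alpha+\rho)}{\Gamma_\Omega(s)^2\,\Gamma_\Omega(\alpha+2s)}.\tag{2.11}
$$

*Proof.* For the reweighted family, (2.10) is the definition of $K$. By (2.9), $K$ depends only on $\omega_2$ and the $\lambda_{\mathbf k}$. These data agree for the projected family with $\alpha=\beta=0$ and the reweighted family with $\alpha=0$, $\beta=s=m$. So (2.10) holds in both cases.

To prove (2.11), note that $g_s^2=\Gamma_\Omega(2s-\rho)\Gamma_\Omega(s)^{-2}g_{2s-\rho}$. Expand $\Delta(e-t)^{-\alpha-2s}$ by (F3), apply (2.2) to each of the positive terms, and sum again by (F3). This gives
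$$
\int_Dg_{2s-\rho}(x-t)\,w_{\alpha,-\alpha-2s}(t)\,dt=\frac{\Gamma_\Omega(\alpha+\rho)}{\Gamma_\Omega(\alpha+2s)}\,\Delta(x)^{\alpha+2s-\rho}\Delta(e-x)^{-\alpha-\rho}.
$$
Substitution in (2.10) finishes the proof. ∎

**Remark 2.1.** For $r=1$, $\alpha=0$ and $x\le y$, the substitution $v=(1-y)(x-t)/(1-t)$ turns (2.10) into
$$
K(x,y)=\frac{(w(x)w(y))^{-s/2}}{\Gamma(s)^2}\int_0^{x(1-y)}v^{s-1}(v+y-x)^{s-1}dv .
$$
For integer $s$ this is the incomplete beta kernel in Theorem 2.2 of Hwang and Kuriki.

**Remark 2.2.** For $s=\rho$, the kernel $g_\rho$ is a multiple of $1_\Omega$ and (2.11) is constant. This is the variance standardization mentioned in Section 1.1.

### 2.4. Eigenfunction expansions and KL expansions

The variables $\xi_{\mathbf k,i}=\int_Dp_{\mathbf k,i}\sqrt{\omega_1}\,dW$ are independent and standard normal. The series below may be summed in any fixed order.

**Theorem 2.2 (Expansions for $Z$ and $K$).** *Let $\Omega$ be any irreducible symmetric cone, let $\alpha,\beta>-1$, and let $s>\rho-\frac12$. In both families,*
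$$
Z(x)=\sum_{\mathbf k}\sum_{i=1}^{d_{\mathbf k}}\frac{f_{\mathbf k,i}(x)}{\sqrt{\lambda_{\mathbf k}}}\,\xi_{\mathbf k,i},\qquad
K(x,y)=\sum_{\mathbf k}\sum_{i=1}^{d_{\mathbf k}}\frac{f_{\mathbf k,i}(x)f_{\mathbf k,i}(y)}{\lambda_{\mathbf k}},\tag{2.12}
$$
*in the following sense.*

1. *The first series converges uniformly on compact subsets of $D$ with probability one. The second converges uniformly on compact subsets of $D\times D$.*
2. *With probability one, $\int_DZ^2=\sum_{\mathbf k,i}\xi_{\mathbf k,i}^2/\lambda_{\mathbf k}<\infty$.*
3. *In the balanced cases with $s>\rho$, set $Z$ and $K$ equal to zero on the boundary. Then the convergence in part 1 is uniform on $\overline D$ and on $\overline D\times\overline D$, respectively. In the balanced cases with $s\le\rho$, neither series converges uniformly on its whole domain.*

*Proof.* By (2.9), the first series converges in mean square at each point, and the second converges pointwise.

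Let $E$ be a compact set on which $Z$, $K$ and the $f_{\mathbf k,i}$ are continuous. Dini's theorem gives uniform convergence of the second series on the diagonal. The Cauchy–Schwarz inequality extends this to $E\times E$.

By Fernique's theorem, $Z$ is an integrable random element of $C(E)$. It is measurable with respect to the $\xi_{\mathbf k,i}$, and the partial sums of the first series are its conditional expectations given finitely many of them. The martingale convergence theorem in $C(E)$ gives almost sure uniform convergence. Lemma 2.4 allows any compact $E\subset D$, which proves part 1.

Part 2 follows from Lemma 2.5 and Parseval's identity.

Consider a balanced case with $s>\rho$, and put $H(x,\cdot)=0$ for $x\in\partial D$. By (2.11), $\|H(x,\cdot)\|\le C\delta(x)^{(s-\rho)/2}$. Let $h=|x-y|\le1/16$ and $\theta=\min\{1/2,\eta/(2M)\}$.

- If $\delta(x)\ge h^\theta$, Lemma 2.4 gives $\|H(x,\cdot)-H(y,\cdot)\|\le Ch^{\eta/2}$.
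- Otherwise $\delta(x),\delta(y)\le2h^\theta$, and the same norm is at most $Ch^{\theta(s-\rho)/2}$.

So $x\mapsto H(x,\cdot)$ is Hölder continuous on $\overline D$, and $Z$ has a continuous version there. The $f_{\mathbf k,i}$ tend to zero at $\partial D$, because $\alpha+s>0$. We may therefore take $E=\overline D$.

Finally, let $s\le\rho$. Every partial sum has variance $O(w^{\alpha+s})$, which is $o(w^{s-\rho})$ as $x\to\partial D$. By (2.11), the variance of every remainder has lower limit at least $\kappa$ at the boundary. This rules out uniform convergence of the second series. It also rules out uniform convergence of the first, even in probability. ∎

For $V=\mathbb R$ and $\alpha=\beta=0$, the projected family has $\rho=1$ and $\lambda_k=(k+1)_{2m}$ for $k\ge0$. Its eigenfunctions are the associated Legendre functions. Thus Theorem 2.2 contains Theorem 2.3 of Hwang and Kuriki, including the distinction between $m=1$ and $m\ge2$.

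### 2.5. Finite sample expansions, limit laws and consistency

Let $\sum'$ run over all $(\mathbf k,i)$ in the projected family, and over those with $\mathbf k\ne0$ in the reweighted family. These are exactly the indices for which $p_{\mathbf k,i}$ is nonconstant. Put
$$
\widehat\xi_{\mathbf k,i}=\sqrt{c/N}\,\sum_{l=1}^Np_{\mathbf k,i}(X_l).
$$

**Theorem 2.3.** *The identity*
$$
A_N={\sum}'\;\widehat\xi_{\mathbf k,i}^{\;2}/\lambda_{\mathbf k}\tag{2.13}
$$
*holds for almost every sample, and for every sample in the reweighted family. Under $F_0$, the statistic $A_N$ converges in distribution to $A=\sum'\xi_{\mathbf k,i}^2/\lambda_{\mathbf k}$. In the reweighted family, $\liminf A_N/N>0$ almost surely under every law $F\ne F_0$ on $D$.*

*Proof.* By Lemma 2.5, for almost every $t$ the function $\sqrt\varphi\,\tau(t;\cdot)$ lies in $L^2(D)$ and has coefficients $\lambda_{\mathbf k}^{-1/2}p_{\mathbf k,i}(t)$ in the basis $f_{\mathbf k,i}$.

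In the reweighted family this holds for every $t\in D$. Indeed, square integrability follows from (2.2), because $\Delta(t)\le\Delta(x)\le1$ for $t<x<e$, and the coefficient equals $T'q_{\mathbf k,i}(t)$ by definition.

The nonconstant $p_{\mathbf k,i}$ have mean zero under $F_0$, and constants are annihilated by $F_N-F_0$. Parseval's identity now gives (2.13).

Under $F_0$, the variables $\widehat\xi_{\mathbf k,i}$ in (2.13) are centered and uncorrelated, with unit variance. The central limit theorem applies to every finite part of the sum. The expectation of the remainder is a tail of $\sum d_{\mathbf k}/\lambda_{\mathbf k}$ and does not depend on $N$. This proves the convergence in distribution.

A law on the bounded set $D$ is determined by its moments. In the reweighted family the $p_{\mathbf k,i}$ span all polynomials. So if $F\ne F_0$, then $\int p_{\mathbf k,i}\,dF\ne0$ for some $\mathbf k\ne0$ and some $i$. The strong law, applied to this one term of (2.13), proves the last assertion. ∎

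**Remark 2.3.** The last assertion fails for $A_N^{[m]}$ with $m\ge2$. Under the density $\frac12+x$, every component has mean zero and variance at most $\frac32$, so $\mathbb EA_N^{[m]}$ stays bounded. The reweighted statistic with $r=1$, $\alpha=0$ and $\beta=s=m$ is consistent, and its limit law is (1.1) without the first term. It applies to any continuous univariate null after a monotone transformation of the data.

### 2.6. The moment generating function of the limit law

Theorem 2.3 gives, for $z$ near $0$,
$$
\mathbb Ee^{zA}={\prod_{\mathbf k}}'(1-2z/\lambda_{\mathbf k})^{-d_{\mathbf k}/2}.
$$
We do not claim a finite-product form in rank $r\ge2$. In the balanced cases, integrating (2.11) gives the trace:
$$
\sum_{\mathbf k}\frac{d_{\mathbf k}}{\lambda_{\mathbf k}}=\frac{\Gamma_\Omega(2s-\rho)\,\Gamma_\Omega(\alpha+\rho)}{\Gamma_\Omega(2s)\,\Gamma_\Omega(\alpha+2s)}.\tag{2.14}
$$

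For example, take the projected family with $r=d=m=2$ and $\alpha=\beta=0$. With $(i,j)=(\ell_1,\ell_2)$ we have $\lambda_{\mathbf k}=(i)_4(j)_4$ and $d_{\mathbf k}=(i-j)^2$, which gives (1.3). By (2.14) its mean is $1/144$.

This value can be checked directly. The sums $S_p=\sum_{i\ge1}i^p/(i)_4$ equal $\frac1{18},\frac1{12},\frac14$ for $p=0,1,2$, and the mean of (1.3) is $S_0S_2-S_1^2=\frac1{144}$.

## 3. The classification of the polynomially solvable cases

### 3.1. Integration kernels on an arbitrary cone

Let $\mathcal C\subset\mathbb R^n$ be a nonempty open convex cone whose closure contains no line. Fix $e\in\mathcal C$ and put $D=\mathcal C\cap(e-\mathcal C)$. An *integration kernel* is a function in $L^2(D\times D)$ of the form
$$
H(x,t)=u(x)\,g(x-t)\,v(t)\,1_{\mathcal C}(x-t),
$$
where $u,g,v$ are positive and continuous on $D$. No symmetry or homogeneity is assumed.

**Definition 3.1.** An integration kernel is *polynomially solvable* if it has a singular value decomposition
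$$
H(x,t)=\sum_{j\ge0}\lambda_j^{-1/2}\,q_j(x)\sqrt{\omega_2(x)}\;p_j(t)\sqrt{\omega_1(t)}
$$
with the following properties.

- The functions $\omega_1,\omega_2$ are positive continuous probability densities on $D$.
- The $p_j$ and $q_j$ are orthonormal polynomials for $\omega_1$ and $\omega_2$ respectively, and $\deg p_j=\deg q_j$.
- In each system and for every $l$, the members of degree at most $l$ span all polynomials of degree at most $l$.

By Theorem 2.1 and Lemma 2.5, each limiting generalized Anderson–Darling process of Hwang and Kuriki has the law of $\int H(x,t)\,dW(t)$ for such a kernel.

### 3.2. The classification

**Theorem 3.1.** *An integration kernel is polynomially solvable if and only if the following two conditions hold.*

1. *In suitable linear coordinates, $\mathcal C$ is a product of irreducible symmetric cones $\Omega_i$, and $e$ is the unit.*
2. *The kernel is a positive multiple of a tensor product of reweighted kernels from Section 2, with $\alpha_i,\beta_i>-1$ and $s_i>\rho_i-\frac12$.*

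*Proof.* Sufficiency follows by taking tensor products in Lemma 2.5.

For necessity, we may take $p_0=q_0=1$, since $H\ge0$. The function
$$
\sqrt{\lambda_0\,\omega_2(x)\,\omega_1(t)}\;H(x,t)=\mu(t)\,g(x-t)\,\mu'(e-x)\,1_{\mathcal C}(x-t)\tag{3.1}
$$
is then a probability density in $(t,x)$ with marginals $\omega_1,\omega_2$. Here $\mu$ and $\mu'$ are positive and continuous on $D$.

If $(S,X)$ has this density, then $\mathbb E[p(S)\mid X]=Tp(X)$ for a linear map $T$ on polynomials that does not raise degrees. The pair $(e-X,e-S)$ has the same properties, with $\mu$ and $\mu'$ exchanged.

*Step 1: homogeneity.* Since $\overline{\mathcal C}$ contains no line, the conditions $t\in\mathcal C$ and $x-t\in\mathcal C$ imply $|t|\le C|x|$. If $p$ is homogeneous of degree $l$, then $Tp$ has degree at most $l$ and is $O(|x|^l)$ on $D$. So $Tp$ is homogeneous of degree $l$.

Fix $\varepsilon\in(0,1)$. For almost every $x$, the law of $S$ given $X=\varepsilon x$ and the law of $\varepsilon S$ given $X=x$ have the same moments. They have bounded support, so they coincide. Comparing their densities and using continuity, we find that
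$$
\log\frac{g(\varepsilon y)}{g(y)}+\log\frac{\mu(\varepsilon t)}{\mu(t)}
$$
depends only on $y+t$ on the convex open set $\{(y,t)\in\mathcal C^2:y+t\in D\}$.

Apply $\nabla_y-\nabla_t$ in the sense of distributions. The gradients of the two summands are equal, so they depend on neither variable. Both summands are therefore affine on $D$, with the same linear part $\psi_\varepsilon$.

Composing two dilations gives $\psi_{\varepsilon\varepsilon'}=\varepsilon'\psi_\varepsilon+\psi_{\varepsilon'}$. Symmetry in $\varepsilon,\varepsilon'$ then forces $\psi_\varepsilon=(\varepsilon-1)\psi$ for a fixed linear form $\psi$. The constant terms are continuous and additive in $\log\varepsilon$. Thus $e^{-\psi}g$ and $e^{-\psi}\mu$ are homogeneous.

Absorbing $e^{\psi(x)}$ into $\mu'(e-x)$, we may assume that $g$ and $\mu$ are homogeneous. The same argument for $(e-X,e-S)$ shows that $\mu'$ is homogeneous, because the linear part belonging to $g$ is now zero. Extend the three functions to $\mathcal C$ by homogeneity, and by zero outside $\mathcal C$.

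Integrate (3.1) over small $t$, with $x-t$ in a small closed ball inside $D$. There $g(x-t)\mu'(e-x)$ is bounded below, so $\mu$ is integrable near $0$. Permuting the three variables $t$, $x-t$, $e-x$ gives the same conclusion for $g$ and $\mu'$. By homogeneity, their Laplace transforms $\widehat\mu,\widehat g,\widehat{\mu'}$ are finite on the open dual cone.

*Step 2: a quadratic variance function.* For $\theta$ in the open dual cone, now let $S$ and $Y$ be independent, with densities proportional to $e^{-\langle\theta,\cdot\rangle}\mu$ and $e^{-\langle\theta,\cdot\rangle}g$. Put
$$
X=S+Y,\qquad z=\mathbb EX,\qquad\Sigma=\operatorname{Cov}X=-\partial z/\partial\theta .
$$
Since $\Sigma$ is positive definite, $z$ ranges over an open set.

The conditional density of $S$ given $X=x$ is again proportional to $\mu(t)g(x-t)$. By Step 1, the identity $\mathbb E[p(S)\mid X]=Tp(X)$ extends from $D$ to all of $\mathcal C$. Hence there are linear maps $\Lambda$ on $\mathbb R^n$ and $\mathcal L$ on symmetric matrices, independent of $\theta$, such that
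$$
\mathbb E[S\mid X]=\Lambda X,\qquad\mathbb E[SY^\top+YS^\top\mid X]=\mathcal L(XX^\top).
$$

The first identity gives $\mathbb ES=\Lambda z$. Differentiation in $\theta$ gives $\operatorname{Cov}S=\Lambda\Sigma$ and $\operatorname{Cov}Y=(I-\Lambda)\Sigma$. Both matrices are positive definite, so $\Lambda$ is diagonalizable with eigenvalues $a_i\in(0,1)$.

The second identity gives
$$
\mathcal L(\Sigma+zz^\top)=\mathcal M(zz^\top),\qquad\text{where }\ \mathcal M(U)=\Lambda U(I-\Lambda)^\top+(I-\Lambda)U\Lambda^\top .
$$
The eigenvalues of $\mathcal M$ are $a_i(1-a_j)+a_j(1-a_i)>0$, and the matrices $zz^\top$ span all symmetric matrices. Therefore $\mathcal L$ is onto, hence invertible. It follows that $\Sigma=P(z)$, where $P$ is a homogeneous quadratic polynomial with symmetric matrix values.

The means $-\nabla\log\widehat\mu$ and $-\nabla\log\widehat g$ are linear functions of $z$. The same argument with $\mu'$ in place of $\mu$ gives a map $\Lambda'$ with eigenvalues in $(0,1)$ and
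$$
-\nabla\log\widehat{\mu'}=(I-\Lambda')^{-1}\Lambda'\,\mathbb EY .
$$
So this mean is also linear in $z$.

*Step 3: the Jordan algebra.* This step is essentially the theorem of Casalis (1991); we include the short computation. Fix $\theta_0$, put $e'=z(\theta_0)$, and choose coordinates in which $P(e')=I$. Let $P(x,y)$ be the symmetric bilinear map with $P(x,x)=P(x)$. Symmetry of the third cumulants of $X$ gives the polynomial identity
$$
P(z,P(z)a)\,b=P(z,P(z)b)\,a\qquad(z,a,b\in\mathbb R^n).\tag{3.2}
$$
Define $L(x)=P(e',x)$ and $xy=L(x)y$. By (3.2) at $z=e'$, this product is commutative. Its unit is $e'$.

Put $b=e'$ and $z=e'+\varepsilon x$ in (3.2). The terms of order $\varepsilon$ give $P(x,a)e'=xa$. Hence (3.2) with $b=e'$ reads
$$
L(z)P(z)=P(z,z^2).
$$
The terms of order $\varepsilon^2$ in this identity give $P(x)=2L(x)^2-L(x^2)$. The identity also shows that the symmetric matrices $L(z)$ and $P(z)$ have a symmetric product, so they commute. Thus $L(z)$ commutes with $L(z^2)$.

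We have obtained a Euclidean Jordan algebra with quadratic representation $P$. It is an orthogonal sum of simple ideals $V_i$, and the inner product on $V_i$ is a positive multiple of $\operatorname{tr}(xy)$ (FK, Section III.4). Let $\Omega=\prod\Omega_i$ be its cone.

*Step 4: identification.* The differential of inversion at $z$ is $-P(z)^{-1}$, so $z(\theta)^{-1}-\theta$ is constant near $\theta_0$. The constant is zero, because $z$ is homogeneous of degree $-1$. Thus $z=\theta^{-1}$ near $\theta_0=e'$.

Let $f$ be any of $g,\mu,\mu'$. By Step 2, $-\nabla\log\widehat f=Qz$ for a linear map $Q$. The Hessian $QP(z)$ of $\log\widehat f$ is symmetric for $z$ near $e'$. Hence $Q$ is symmetric and commutes with every $L(x)$. Its eigenspaces are therefore ideals, so $Q$ is scalar on each $V_i$. Integration gives
$$
\widehat f(\theta)=\text{const}\cdot\prod_i\Delta_i(\theta_i)^{-b_i}\quad\text{near }e',
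$$
for some real numbers $b_i$.

By uniqueness of Laplace transforms, $f$ is a constant multiple of the distribution $\bigotimes_i\Box_i^Mg_{b_i+M}$, where $M$ is a large integer. This distribution is supported in $\overline\Omega$. By (2.3), on $\Omega$ it equals a constant multiple of $\prod_i\Delta_i^{b_i-\rho_i}$.

Since $f$ is positive on the open convex set $\mathcal C$ and zero elsewhere, it follows that $\mathcal C=\Omega$. Local integrability and (F2) give $b_i>\rho_i-1$. The automorphism $P(e^{1/2})$ sends $e'$ to $e$ and multiplies each $\Delta_i$ by a constant, so we may take $e$ as the unit.

Consequently, (3.1) is proportional to
$$
\prod_i\Delta_i(t_i)^{\alpha_i}\,g_{s_i}(x_i-t_i)\,\Delta_i(e_i-x_i)^{\beta_i},\qquad\alpha_i,\beta_i>-1,\quad s_i>\rho_i-1 .
$$
By (2.2), its marginals satisfy $\omega_1\propto\prod_iw_{\alpha_i,\beta_i+s_i}$ and $\omega_2\propto\prod_iw_{\alpha_i+s_i,\beta_i}$. Dividing (3.1) by $\sqrt{\lambda_0\omega_1\omega_2}$ shows that $H$ has the stated form. Finally, square integrability of $H$ forces $s_i>\rho_i-\frac12$, as noted in Section 2.2. ∎

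## Appendix. Proof of Lemma 2.4

Put $\delta=\delta(x)$, $h=|x-y|$ and $z=x+he$. Then $x\le z$ and $y\le z$. All three points lie between $\frac\delta2e$ and $(1-\frac\delta2)e$, and their mutual distances are $O(h)$. We write $\lesssim$ for an inequality up to a factor $C\delta^{-M}$, with $C$ and $M$ independent of $x,y$.

Let $d\nu=\Delta_+^\alpha(t)\,dt$. For fixed $a>\rho-1$, (2.2) gives
$$
\int g_a(u-t)\,d\nu(t)=\text{const}\cdot\Delta(u)^{\alpha+a}.\tag{A.1}
$$
On the convex set $\frac\delta2e\le u\le e$, this function and its gradient are $\lesssim1$. Choose $p>2$ with $p(s-\rho)>-1$. Then (A.1) with $a=\rho+p(s-\rho)$ gives
$$
\|g_s(u-\cdot)\|_{L^p(\nu)}\lesssim1\qquad(u=x,y,z).
$$
The same bound holds in $L^2(\nu)$, by taking $a=2s-\rho$.

For $u\in\{x,y\}$, put
$$
f=g_s(z-\cdot)-g_s(u-\cdot),\qquad E=\{t:t<z\}\setminus\{t:t<u\}.
$$
Taking $a=s$ and $a=\rho$ in (A.1) gives $|\int f\,d\nu|\lesssim h$ and $\nu(E)\lesssim h$. By the Cauchy–Schwarz inequality, $\int_E|f|\,d\nu\lesssim h^{1/2}$.

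Outside $E$ the function $f$ does not change sign, because $\Delta$ is increasing. Therefore
$$
\|f\|_{L^1(\nu)}\le\Big|\int f\,d\nu\Big|+2\int_E|f|\,d\nu\lesssim h^{1/2}.
$$
Interpolation with the $L^p$ bound gives $\|f\|_{L^2(\nu)}\lesssim h^\eta$, where $\eta=(p-2)/(4(p-1))$. By the triangle inequality,
$$
\|g_s(x-\cdot)-g_s(y-\cdot)\|_{L^2(\nu)}\lesssim h^\eta .
$$

It remains to restore the other factors of $H$. On $0<t<z$, every fixed power of $\Delta(e-t)$ is $\lesssim1$. In the projected family, $I-\Pi$ is a contraction of $L^2(\omega_1)$. Finally, $\sqrt\varphi$ and its gradient are $\lesssim1$ on the segment from $x$ to $y$. This proves the lemma for both families. ∎
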